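# Short Proofs for Learning Powers of Poisson Binomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotakis, Kontonis, Krysta and Spirakis asked how many samples are needed to learn all powers of a Poisson Binomial Distribution (PBD) at once. They obtained nearly matching bounds for PBDs with separated parameters, an optimal algorithm for Binomials, and exponential bounds for parameter estimation. We give short, self-contained proofs of all six of their theorems, at full strength.

In the separated lower bound, rounding one affine function of a sample reveals a parameter, and a count of possible outputs finishes the proof.

For Binomials, every power is a function of the same $n$ exponential lifetimes. One integral therefore controls all powers and gives both the upper and the lower bound. It also shows that the sample complexity is $\Theta(\ln(1/\delta)/\varepsilon^2)$, improving the earlier upper bound $O(\ln^2(1/\delta)/\varepsilon^2)$.

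The two bounds on parameter estimation follow from Cauchy's estimate and Rouché's theorem.

## 1 Introduction

### 1.1 The Model and the PBD Powers Problem

The PBD with parameters $\mathbf p=(p_1,\dots,p_n)$ is the law of $X_1+\dots+X_n$, where the $X_j$ are independent Bernoulli variables with means $p_j$. For real $k>0$, its *$k$-th power* $P_k$ is the PBD with parameters $(p_1^k,\dots,p_n^k)$.

In the model of Fotakis, Kontonis, Krysta and Spirakis [5], a learner who knows $n$ repeatedly names an exponent $k$ and receives a fresh sample from $P_k$. It may be adaptive and randomized, and its cost is the largest number of samples drawn in any run. It *learns* a set of powers if, with probability at least $1-\delta$, its hypotheses $Q_k$ satisfy $d_{\rm tv}(Q_k,P_k)\le\varepsilon$ for all of them together.

### 1.2 Motivation

The problem arose in [5] from two sources. One is random coverage: if a random set misses element $j$ with probability $p_j$, independently over $j$, then $P_k$ counts the elements missed by $k$ independent such sets. The other is the recovery of numbers from noisy power sums, since $P_k$ has mean $\sum_jp_j^k$.

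The proofs in [5] draw on Binomial and Normal approximation theorems, a minimax theory for sequences of distributions, and perturbation theory for linear systems. Our aim is to show that none of these is needed.

### 1.3 Our Results

The theorems below are those of [5], with the same numbering and with the improvements indicated. The headline result there is the pair of Theorems 1.1 and 1.2, and the central algorithmic result is Theorem 1.5.

Call a PBD *$(A,\kappa,m)$-separated* if its parameters form $m$ blocks of size $n/m$, and those in block $j$ equal $1-a_j/\kappa^j$ for an integer $1\le a_j\le A$. Write $\nu=\ln n$.

**Theorem 1.1.** *Let $m\le n/\nu^4$ divide $n$, and let $\varepsilon\le1/4$ and $\delta\le1/2$. Learning the powers with exponents $\nu^{4i-2}$, $i=1,\dots,m$, of a $(\nu,\nu^4,m)$-separated PBD takes $\Omega(m\ln\ln n/\ln n)$ samples.*

**Theorem 1.2.** *Let $c\ge2$, $\varepsilon\le1/(6c)$ and $n\ge\max\{e^{2c},\,4/((2-\sqrt2)^2\varepsilon^2)\}$. Let $\kappa=c\nu$ and $\kappa^m=n$. With probability at least $1-\delta$, a $(\sqrt\nu,\kappa,m)$-separated PBD can be identified exactly from $O(\ln(m/\delta)/\varepsilon^2)$ samples of each power with exponent $\kappa^i/c$, $i=1,\dots,m$.*

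In [5] the blocks of Theorem 1.2 are numbered in the opposite order, and their number is called $s$.

The next two theorems concern arbitrary PBDs. Their parameters are determined only up to order, so we sort them.

**Theorem 1.3.** *For $n\ge1/\varepsilon$, estimating all parameters to additive error $\varepsilon$ with probability at least $2/3$ takes $2^{\Omega(1/\varepsilon)}$ samples, even if all real powers may be queried.*

**Theorem 1.4.** *All parameters can be estimated to additive error $\varepsilon$, with probability at least $1-\delta$, from $2^{O(n\max(\log(1/\varepsilon),\log n))}\ln(1/\delta)$ samples of the first power alone.*

The last two theorems concern the Binomial distribution $B(n,p)$.

**Theorem 1.5.** *Let $\varepsilon\le1/2$ and $p\in[\varepsilon^2/n,\,1-\varepsilon^2/n]$. Algorithm 1 draws $2\lceil81\ln(4/\delta)/\varepsilon^2\rceil$ samples and returns $\hat a>0$ and $\hat q\in(0,1)$ such that, with probability at least $1-\delta$,*
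$$d_{\rm tv}\big(B(n,\hat q^{\,l}),B(n,p^{\hat al})\big)\le\varepsilon\qquad\text{for all real }l>0.$$

The version in [5] uses $O(\ln^2(1/\delta)/\varepsilon^2)$ samples and two estimates, $\hat q_1$ for $l>1$ and $\hat q_2$ for $l<1$. We obtain its guarantee by taking $\hat q_1=\hat q_2=\hat q$.

**Theorem 1.6.** *For every $n\ge1$ and $\delta\le1/3$, learning the integer powers of $B(n,p)$ takes $\Omega(\ln(1/\delta)/\varepsilon^2)$ samples. This holds even if $p\in[1/4,3/4]$, all real powers may be queried, and only the first power has to be learned.*

The case $\delta=1/3$ gives the statement in [5].

The table shows what each proof replaces. Theorems 1.5 and 1.6 share Lemma 4.1, and otherwise the six proofs are independent.

| Theorem | Ingredients in [5] | Ingredients here |
|---|---|---|
| 1.1 | Chernoff-based distance bound, pairwise comparison of instances, exhaustive search, incompressibility | One mean and variance, counting |
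| 1.2 | Monotonicity and gap lemmas, case analysis | One derivative bound |
| 1.3 | Minimax framework, Newton's identities, a lemma imported from [3] | Cauchy's estimate, coupling |
| 1.4 | Newton's identities, conditioning of a linear system, sensitivity of roots | One expectation, Rouché's theorem |
| 1.5 | Roos's approximation theorem, one-sided estimators, optimization over the exponent | Lemma 4.1, Bernstein's inequality |
| 1.6 | Minimax framework, Fano's method, Normal approximation, a divergence bound for each power | Lemma 4.1, one test function |

### 1.4 Related Work

Learning a single PBD was studied by Daskalakis, Diakonikolas and Servedio [2], and its optimal sample complexity was found by Diakonikolas, Kane and Stewart [4]. For the powers problem we know of no proofs other than those in [5], and we keep several ideas from that paper. These are the decode-and-count plan for Theorem 1.1, the block-by-block algorithm for Theorem 1.2, and the two-stage algorithm for Theorem 1.5. The possibility of using a single estimate in that algorithm is noted, without proof, at the end of [5, Section 4].

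The hard instances for Theorem 1.3 adapt the cosine construction of Diakonikolas, Kane and Stewart [3], which [5] also uses. We analyse them by the classical argument for exponential convergence of the trapezoidal rule [10]. The link between a PBD and the roots of its generating polynomial is well known [9]. Lemma 6.1 is a special-purpose root perturbation bound in the tradition of Ostrowski [8].

Choosing an exponent from a pilot estimate is an established technique in group testing [7]. Observing only whether a lifetime exceeds a given time is the current status model of survival analysis [6]. The affinity inequality in Lemma 4.1 and the two-point method in Section 5 are Le Cam's; see [11, Chapter 2].

### 1.5 Notation

We write $[m]=\{1,\dots,m\}$ and $d_{\rm tv}(P,Q)=\sup_E|P(E)-Q(E)|$. Throughout, $\varepsilon>0$ and $0<\delta\le1/2$. Implied constants are absolute. The lower bounds are asymptotic: $n$ is large in Theorem 1.1, and $\varepsilon$ is small in Theorems 1.3 and 1.6. In Sections 2 and 3, $s=n/m$ is the block size and $p_j$ is the common parameter of block $j$.

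We use the inequalities of Hoeffding and Bernstein [1, Chapter 2]. For $S\sim B(M,q)$ with variance $V$, and $t>0$, they state that
$$\Pr[|S-Mq|\ge t]\le2e^{-2t^2/M},\qquad \Pr[|S-Mq|\ge t]\le2e^{-t^2/(2V+2t/3)}.$$

## 2 Lower Bound for Learning PBD Powers: Separated Case

### 2.1 Preliminaries

We only use instances in which every $a_j\le\sqrt\nu$. This costs a factor of about two in the bound and makes the relevant mean almost linear in $a_i$. Put
$$T_i(x)=\nu^2\,(m-i+1-x/s).$$

**Lemma 2.1.** *For such an instance, if $k=\nu^{4i-2}$ and $X\sim P_k$, then $\mathbb E\,(T_i(X)-a_i)^2=O(1/\nu)$.*

*Proof.* Let $u_j=p_j^k$ and $x_j=k(1-p_j)=a_j\nu^{4(i-j)-2}$, so that $1-x_j\le u_j\le e^{-x_j}$. We have $x_j\ge\nu^2$ for $j<i$, while $x_i^2\le\nu^{-3}$ and $\sum_{j>i}x_j=O(\nu^{-5})$. Hence
$$\sum_{j<i}u_j\le ne^{-\nu^2}=O(\nu^{-3}),\qquad 1-u_i=\frac{a_i}{\nu^2}+O(\nu^{-3}),\qquad\sum_{j>i}(1-u_j)=O(\nu^{-3}).$$
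Since $\mathbb EX=s\sum_ju_j$, we get $\mathbb E\,T_i(X)=a_i+O(1/\nu)$. Since $s\ge\nu^4$, the variance $(\nu^4/s)\sum_ju_j(1-u_j)$ of $T_i(X)$ is at most the sum of the three displayed quantities, which is $O(1/\nu)$. ∎

### 2.2 The Proof of Theorem 1.1

For large $n$, Lemma 2.1 and Markov's inequality show that the power $\nu^{4i-2}$ gives mass above $3/4$ to the set $\{x:|T_i(x)-a_i|<1/2\}$. Any hypothesis within distance $1/4$ gives this set mass above $1/2$. These sets are disjoint for different values of $a_i$. So one list of hypotheses is correct for at most one vector $(a_1,\dots,a_m)$.

Once its coins are fixed, a learner drawing $N$ samples has at most $(n+1)^N$ possible outputs. Its success probabilities on the $\lfloor\sqrt\nu\rfloor^m$ instances therefore sum to at most $(n+1)^N$. Averaging over the coins gives
$$\tfrac12\lfloor\sqrt\nu\rfloor^m\le(n+1)^N,$$
so $N=\Omega(m\ln\ln n/\ln n)$. ∎

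*Remark 2.1.* We used only $\nu=\Theta(\ln n)$ and $s=\Omega(\nu^4)$. Thus $\nu$ may be rounded if integer exponents are wanted.

## 3 Upper Bound for Learning PBD Powers: Separated Case

### 3.1 Preliminaries

We need the usual median-of-means estimator, as in [2, Lemma 6].

**Fact 3.1.** *The mean of a variable with standard deviation at most $\sigma$ can be estimated within $\varepsilon\sigma$, with probability at least $1-\delta$, from $O(\ln(1/\delta)/\varepsilon^2)$ samples.*

*Proof.* By Chebyshev's inequality, an average of $\lceil4/\varepsilon^2\rceil$ samples is this accurate with probability at least $3/4$. Take the median of $O(\ln(1/\delta))$ such averages and apply Hoeffding's inequality. ∎

### 3.2 The Proof of Theorem 1.2

The hypotheses give $\kappa\ge8$, hence $m=\nu/\ln\kappa\le\nu/2$. They also give $1/\sqrt n\le\varepsilon/2$.

We find $a_m,\dots,a_1$ in this order. Suppose that the $a_j$ with $j>i$ are known. Let $k=\kappa^i/c$ and $X\sim P_k$, and put
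$$T=X/s-\sum_{j>i}p_j^k,\qquad g(a)=(1-a/\kappa^i)^k.$$
For $j<i$ we have $p_j^k\le e^{-\kappa/c}=1/n$, so $|\mathbb ET-g(a_i)|\le m/n$. As $\operatorname{Var}X\le n/4$, the standard deviation of $T$ is at most $m/(2\sqrt n)$. Fact 3.1, with failure probability $\delta/m$, gives an estimate $\tau$ with
$$|\tau-g(a_i)|\le\frac mn+\frac{\varepsilon m}{2\sqrt n}\le\frac{\varepsilon m}{\sqrt n}\le\frac{\nu e^{-\nu/2}}{12c}\le\frac{e^{-\sqrt\nu}}{3c}.$$
The last step uses $\sqrt\nu\le1+\nu/4$ and $\nu e^{1-\nu/4}\le4$.

On the other hand, $1-x\ge e^{-2x}$ on $[0,1/2]$. So for $1\le a\le\sqrt\nu$,
$$-g'(a)\ge g(a)/c\ge e^{-2a/c}/c\ge e^{-\sqrt\nu}/c.$$
Thus $a_i$ is the integer $a\in[1,\sqrt\nu]$ for which $g(a)$ is nearest to $\tau$. A union bound over the $m$ steps completes the proof. ∎

## 4 Upper Bound for Learning Binomial Powers

### 4.1 Preliminaries

The first lemma treats all powers at once.

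**Lemma 4.1.** *Let $\lambda,\mu>0$ and $\rho=|\lambda-\mu|/(\lambda+\mu)$. Run an algorithm that draws at most $N$ samples, first on the powers of $B(n,e^{-\lambda})$ and then on those of $B(n,e^{-\mu})$. The total variation distance $D$ between its two output distributions satisfies*
$$D^2\le1-(1-\rho^2)^{nN}.$$
*In particular, $d_{\rm tv}\big(B(n,e^{-\lambda k}),B(n,e^{-\mu k})\big)\le\rho\sqrt n$ for every $k>0$.*

*Proof.* Among $n$ independent exponential lifetimes of rate $\lambda$, the number exceeding $k$ has law $B(n,e^{-\lambda k})$. Answer each query in this way from a fresh batch. The output is then a fixed function of the algorithm's coins and $nN$ lifetimes.

Let $f$ and $g$ be the joint densities of the lifetimes under the two rates. By Cauchy–Schwarz,
$$D^2\le\Big(\tfrac12\int|f-g|\Big)^2\le\tfrac14\int(\sqrt f-\sqrt g)^2\int(\sqrt f+\sqrt g)^2=1-\Big(\int\sqrt{fg}\Big)^2.$$
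The last integral is a product of $nN$ copies of
$$\int_0^\infty\sqrt{\lambda\mu}\,e^{-(\lambda+\mu)t/2}\,dt=\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}=\sqrt{1-\rho^2}.$$
For the final claim, let the algorithm output one sample of the $k$-th power, and use $1-(1-\rho^2)^n\le n\rho^2$. ∎

**Lemma 4.2.** *Let $\hat q$ be the fraction of successes in $M$ independent trials with success probability $q\in(0,1)$, and let $0<\gamma\le1/2$. Except with probability at most $2e^{-\gamma^2Mq(1-q)/9}$, we have $\hat q\in(0,1)$ and $|\ln\hat q/\ln q-1|\le\gamma$.*

*Proof.* Apply Bernstein's inequality with $V=Mq(1-q)$ and $t=\gamma V/2$. Outside an event of the stated probability, $|\hat q/q-1|\le\gamma(1-q)/2\le1/4$. Then $\hat q\in(0,1)$ and $|\ln\hat q-\ln q|\le\gamma(1-q)\le\gamma|\ln q|$. ∎

### 4.2 Discussion

By Lemma 4.1, it is enough to estimate $\ln p$ to *relative* error $\varepsilon/\sqrt n$. Passing to a power of $p$ does not change this task. Lemma 4.2 solves it at any power whose parameter is bounded away from $0$ and $1$, and a coarse use of the same lemma locates such a power.

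> **Algorithm 1** (Binomial Powers). Let $N=\lceil81\ln(4/\delta)/\varepsilon^2\rceil$.
>
> 1. Let $\hat p$ be the sum of $N$ samples from $B(n,p)$, divided by $nN$. Set $\hat a=-1/\ln\hat p$.
> 2. Let $\hat q$ be the sum of $N$ samples from $B(n,p^{\hat a})$, divided by $nN$.
> 3. Return $\hat a$ and $\hat q$.
>
> If $\hat p$ or $\hat q$ equals $0$ or $1$, replace it by $1/2$.

### 4.3 The Proof of Theorem 1.5

We have $p(1-p)\ge\varepsilon^2/(2n)$. Apply Lemma 4.2 to step 1 with $M=nN$ and $\gamma=1/2$. Except with probability $2e^{-N\varepsilon^2/72}\le\delta/2$,
$$q:=p^{\hat a}=e^{-\ln p/\ln\hat p}\in[e^{-2},e^{-2/3}],\qquad\text{and so}\qquad q(1-q)\ge1/9.$$
Condition on such an outcome and apply Lemma 4.2 to step 2 with $\gamma=\varepsilon/\sqrt n$. Except with probability $2e^{-N\varepsilon^2/81}\le\delta/2$, the rates $\lambda=-\ln q$ and $\mu=-\ln\hat q$ satisfy $\rho\le|\mu/\lambda-1|\le\varepsilon/\sqrt n$. Lemma 4.1 then gives $d_{\rm tv}(B(n,\hat q^{\,l}),B(n,q^l))\le\varepsilon$ for all $l>0$. ∎

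*Remark 4.1.* The algorithm of [5] returns the minimum and the maximum of $R=O(\ln(1/\delta))$ independent copies of $\hat q$. The same proof covers it: replace $\delta$ by $\delta/R$ in step 2 and take a union bound.

## 5 Lower Bounds from Two Hypotheses

### 5.1 Preliminaries

Both remaining lower bounds exhibit two instances that a learner must tell apart. For Binomials, Lemma 4.1 already limits its ability to do so. For parameter estimation we use the PBD of order $d$ with parameters
$$p_j(\theta)=\exp\Big(-1-\tfrac14\cos\big(\theta+2\pi j/d\big)\Big),\qquad j\in[d],$$
and denote its $k$-th power by $P_k^\theta$.

**Lemma 5.1.** *For all real $\theta,\theta'$ and all $k>0$, we have $d_{\rm tv}(P_k^\theta,P_k^{\theta'})\le5\cdot2^{-d}$.*

*Proof.* Let $\omega=e^{2\pi\mathrm i/d}$ and $u(z)=\exp(-k-k(z+1/z)/8)$. For $E\subseteq\{0,\dots,d\}$ define
$$F(z)=\sum_{S\subseteq[d]:\,|S|\in E}\ \prod_{j\in S}u(\omega^jz)\prod_{j\notin S}\big(1-u(\omega^jz)\big).$$
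This function is holomorphic for $z\ne0$, and $F(e^{\mathrm i\theta})=P_k^\theta(E)$. Since $F(\omega z)=F(z)$, its Laurent series has the form $\sum_{r\in\mathbb Z}c_rz^{rd}$.

On the annulus $1/6\le|z|\le6$ we have $|z+1/z|\le8$, so $|u|\le1$. Hence $|u|+|1-u|\le3$ and $|F|\le3^d$ there. Cauchy's estimate gives $|c_r|\le3^d6^{-|r|d}$, and therefore
$$|P_k^\theta(E)-P_k^{\theta'}(E)|\le2\sum_{r\ne0}|c_r|\le\frac{4\cdot3^d}{6^d-1}\le5\cdot2^{-d}.\qquad∎$$

### 5.2 Application 1: Parameter Estimation (Theorem 1.3)

Let $\varepsilon\le1/56$ and $d=4\lfloor1/(56\varepsilon)\rfloor\le n$. Take the instances $\theta=0$ and $\theta=\pi/d$, each padded with $n-d$ zeros.

The first instance has the parameter $p_{d/4}(0)=1/e$. In the second, every cosine has absolute value at least $\sin(\pi/d)\ge2/d$. Each of its parameters, including the zeros, therefore differs from $1/e$ by at least
$$\frac{e^{-5/4}}{2d}>\frac1{7d}\ge2\varepsilon.$$
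So the event that some estimate lies within $\varepsilon$ of $1/e$ has probability at least $2/3$ on the first instance and at most $1/3$ on the second.

Run a learner that draws $N$ samples on both instances, with the same coins. As long as the runs agree they make the same query, and we couple the two answers optimally. By Lemma 5.1, the runs ever differ with probability at most $5N2^{-d}$. This must be at least $1/3$, so $N\ge2^d/15=2^{\Omega(1/\varepsilon)}$. ∎

### 5.3 Application 2: Binomial Powers (Theorem 1.6)

Let $\varepsilon\le1/24$, $t=1/\sqrt n$ and $\varphi=5\varepsilon/n$. Take $p_\pm=(1\pm h)/2$, where
$$h=\tan\varphi/\tan t\le6\varepsilon/\sqrt n\le1/4.$$
For $X\sim B(n,p_\pm)$,
$$\mathbb E\,e^{\mathrm it(2X-n)}=(\cos t\pm\mathrm ih\sin t)^n=\Big(\frac{\cos t}{\cos\varphi}\Big)^ne^{\pm5\mathrm i\varepsilon}.$$
Since $\cos^nt\ge(1-\frac1{2n})^n\ge\frac12$, the two expectations of $\sin(t(2X-n))$ differ by at least $\sin5\varepsilon>4\varepsilon$. The two Binomials are thus more than $2\varepsilon$ apart, and no hypothesis is within $\varepsilon$ of both. The learner's output distributions must therefore be at distance $D\ge1-2\delta$.

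The rates $-\ln p_\pm$ differ by $\ln\frac{1+h}{1-h}\le8h/3$, and their sum is at least $\ln4>4/3$. So $\rho\le2h\le1/2$ in Lemma 4.1, and
$$4\delta(1-\delta)\ge1-D^2\ge(1-\rho^2)^{nN}\ge e^{-2\rho^2nN}\ge e^{-288\varepsilon^2N}.$$
For $\delta\le1/3$ this gives $N=\Omega(\ln(1/\delta)/\varepsilon^2)$. ∎

## 6 Upper Bound for Parameter Estimation

### 6.1 Preliminaries

Let $0\le p_1\le\dots\le p_n\le1$ and $f(z)=\prod_j(z-p_j)$.

**Lemma 6.1.** *Let $\varepsilon\le1$, and let $g$ be a polynomial of degree $n$ with $|g-f|<(\varepsilon/(2n))^n$ on $|z|\le2$. If $r_1\le\dots\le r_n$ are the moduli of the roots of $g$, then $|r_i-p_i|\le\varepsilon$ for all $i$.*

*Proof.* Suppose that $|r_i-p_i|>\varepsilon$, and consider the interval of length $\varepsilon$ leading from $p_i$ towards $r_i$. The other $p_j$ cut it into at most $n$ pieces. Let $x\in(0,2)$ be the midpoint of a longest piece.

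On the circle $|z|=x$ we have $|z-p_j|\ge|x-p_j|\ge\varepsilon/(2n)$ for all $j$, so $|f|>|g-f|$. By Rouché's theorem, $f$ and $g$ have equally many roots inside this circle. But $x$ lies strictly between $p_i$ and $r_i$, so one of them has at least $i$ such roots and the other at most $i-1$. ∎

### 6.2 The Proof of Theorem 1.4

We may assume $\varepsilon<1/2$, since otherwise the constant estimate $1/2$ works. For $X=\sum_jX_j\sim P_1$, independence gives
$$f(z)=\mathbb E\prod_j(z-X_j)=\sum_{x=0}^n\Pr[X=x]\;z^{n-x}(z-1)^x.$$
Let $g$ be the same sum with empirical frequencies in place of the probabilities. It is monic of degree $n$.

Put $\eta=(\varepsilon/(12n))^n/(n+1)$ and draw $N=\lceil\eta^{-2}\ln(2(n+1)/\delta)\rceil$ samples, which is within the claimed bound. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every frequency has error below $\eta$. On $|z|\le2$ we then have
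$$|g-f|<(n+1)3^n\eta=(\varepsilon/(4n))^n.$$
By Lemma 6.1, the sorted moduli of the roots of $g$ are within $\varepsilon/2$ of $p_1,\dots,p_n$. The coefficients of $g$ are known rationals, so we can compute these moduli to accuracy $\varepsilon/2$ and output them. ∎
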